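# Certifying the stability of Mapper from a single sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mapper describes a dataset by clustering it within overlapping bins. Belchí, Brodzki, Burfitt and Niranjan measure the reliability of this description by its instability, the expected disagreement between the outputs on two independent samples. In practice there is only one sample, and its distribution is unknown.

We show that for $\varepsilon$-neighbourhood clustering one sample is enough. We construct an upper confidence bound for the instability which holds for every distribution on every separable metric space, at the observed sample size, and which can be computed in polynomial time. It is governed by the number of points that must be deleted or inserted to change the clustering. For regular distributions and suitable $\varepsilon$ it has order $(\log n)/n$, and no valid bound can improve on the order $1/n$. The main tool is a Poisson-type inequality for disjoint paths in site percolation on an arbitrary graph.

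## 1. Introduction

The Mapper algorithm [17] covers a dataset by bins, clusters each bin, and records how the clusters intersect. It is mostly used on data about which little is known. Its user therefore needs to decide, from the data alone, whether a repetition of the experiment would produce the same picture.

Belchí, Brodzki, Burfitt and Niranjan [2] made this question quantitative by defining the *instability* of Mapper. Their upper bounds involve the unknown distribution and assume a uniquely minimised quality function. For applications they propose a subsampling estimate, and they observe that it forms ridges at parameters where the output changes structure. This leaves open whether anything computed from a sample can guarantee that the instability is small. Subsampling alone cannot, as we show in Remark 7.5.

We provide such a guarantee for $\varepsilon$-neighbourhood clustering, that is, single linkage at a fixed scale. To each pair of points in a bin we attach a *margin*. For points in the same cluster it counts the deletions needed to separate them. For points in different clusters it bounds from below the insertions needed to join them. We prove that a fresh sample overturns a relation of margin $k$ with probability exponentially small in $k$, and deduce a confidence bound for the instability of the whole output. The constants do not depend on the distribution, the dimension, the sample size, or the numbers of bins and clusters.

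### 1.1. Contributions and related work

Carrière, Michel and Oudot [6] and Brown, Bobrowski, Munch and Wang [5] compare Mapper with a Reeb graph. Pegoraro, Conforti and Carrière [15] recently obtained confidence regions in the interleaving distance. These results concern closeness to a population object, and they need regularity assumptions, such as a lower bound on the mass of small balls. We address reproducibility, and need no such assumption.

For clustering, Ben-David and von Luxburg [3] showed that instability can approach its large-sample limit arbitrarily slowly. Our bound concerns the given sample size instead. Rinaldo, Singh, Nugent and Wasserman [16] study the instability of density clusters. Chaudhuri, Dasgupta, Kpotufe and von Luxburg [7] give guarantees for cluster trees in $\mathbb R^d$, with constants depending on $d$. Meilă and Zhang [14] give distribution-free guarantees that all good clusterings of a dataset, for a given loss, are close to each other.

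Kim and Barber [12] proved that black-box tests have almost no power to certify the stability of a regression algorithm at the available sample size. Our bound uses the structure of the algorithm. To our knowledge it is the first assumption-free confidence bound for Mapper instability.

The classical tool for disjoint paths is the van den Berg–Kesten inequality [4], which would give decay of order $1/k$. Gladkov [10] conjectured sharper inequalities for bond percolation, including a comparison with Poisson tails. Theorem 4.1(1) is a site percolation inequality of this kind, with non-sharp constants. Talagrand [18, §2.3] has exponential bounds for general monotone events, but they compare two different densities. Our proof starts from a sequential coupling in the style of Marton [13], of the sort used in percolation by Vanneuville [19]. The additional idea is to count only those disagreements of the coupling that touch the target cluster. Theorem 4.1(2) is related to the planar comparison of passage times and correlation lengths in [8].

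In §2 we recall Mapper instability, and in §3 we define our statistic. The percolation inequalities are proved in §4 and transferred to samples in §5. The main result is Theorem 6.4, and Corollary 6.6 derives from it the possible reasons for instability. In §7 we examine how far the bound could be improved.

## 2. Mapper instability

Let $(\mathcal X,D)$ be a separable metric space with a Borel probability measure $P$. Let $U_1,\dots,U_t$ be a cover by Borel sets, called *bins*, with no point in more than $m$ of them. The classical construction usually has $m=2$. Fix $\varepsilon>0$ and $n\ge4$. The cover and $\varepsilon$ are the *Mapper parameters*, and do not depend on the data. The letter $C$ denotes absolute constants.

Two points are *adjacent* if their distance is at most $\varepsilon$. Sample points with different indices are treated as distinct. The *clusters* of a sample $X$ in $U_i$ are the connected components of the adjacency graph on $X\cap U_i$. We write $C_i(a)$ for the cluster containing $a$.

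**Definition 2.1** ([2]). Label each point of $U_i$ by the cluster of its nearest point in $X\cap U_i$, breaking ties by index and using a constant label if $X\cap U_i$ is empty. The *Mapper function* $f^X$ assigns to a point its labels in all bins containing it.

For samples $X,X'$ of size $n$, the distance $D_M(f^X,f^{X'})$ is the proportion of the $2n$ points on which the two functions differ, minimised over permutations of the labels in each bin. Empty clusters are added as necessary. For independent samples from $P$, the *instability* is
$$\operatorname{InStab}_n(P)=\mathbb E\,D_M(f^X,f^{X'}).$$

All our statistics are Borel functions of pairwise distances and bin memberships, so they are random variables.

We use the following Chernoff bounds. A sum $S$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\mathbb Ee^{-S}\le e^{-\mu/2}$ and $\mathbb Ee^{S}\le e^{2\mu}$. Hence each of
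$$S\ge\mu/2-\lambda,\qquad S\le2\mu+\lambda\tag{2.1}$$
holds with probability at least $1-e^{-\lambda}$.

## 3. Computing the fragility of a Mapper output

Fix a bin $U$, a finite sample $S$ and points $x,y\in U$. A *chain* is a sequence $x=z_0,z_1,\dots,z_r=y$ whose intermediate terms lie in $S\cap U$. It is an *$\varepsilon$-path* if consecutive terms are adjacent. We write $x\sim_Sy$ when an $\varepsilon$-path exists.

**Definition 3.1.** The *path number* $N_S(x,y)$ is the largest number of $\varepsilon$-paths with pairwise disjoint sets of intermediate points, and is infinite if $x,y$ are adjacent. The *gap number* is
$$T_S(x,y)=\min_{\text{chains}}\ \sum_{j=1}^r\big(\lceil D(z_{j-1},z_j)/\varepsilon\rceil-1\big)_+ .$$
Exactly one of these two numbers is nonzero. For distinct points $a,b$ of $X\cap U_i$, the *margin* $M_i(a,b)$ is the nonzero one, computed with $U=U_i$ and $S=X\setminus\{a,b\}$.

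By Menger's theorem, the path number is the least number of deletions separating $x$ from $y$. The gap number is at most the least number of insertions joining them, with equality when $U$ is a convex subset of a normed space.

**Definition 3.2.** Put $\theta=12/13$. For $0<\alpha<1$ and $a\in X\cap U_i$, let
$$L=\log(e/\alpha),\qquad F_i(a)=\frac1\alpha\sum_{b\in X\cap U_i,\ b\ne a}\theta^{M_i(a,b)}.$$
The *fragility* of the Mapper output on $X$ is
$$\operatorname{Frag}_\alpha(X)=\frac1n\sum_{i=1}^t\ \sum_{a\in X\cap U_i}\min\Big\{1,\ \frac{L+F_i(a)}{|C_i(a)|}\Big\}.$$

Thus a point contributes little if it has few low-margin partners compared with the size of its cluster. Path numbers are maximum flows with unit vertex capacities, and gap numbers are shortest-path distances. The fragility is therefore computable in polynomial time from the distance matrix and the bins, without resampling.

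## 4. Two percolation inequalities

Consider a finite graph with two distinct non-adjacent vertices $x,y$. Every other vertex $z$, called a *site*, is open independently with probability $p_z<1$. Let $\mathcal E$ be the event that no path through open sites joins $x$ to $y$, and put
$$q=\mathbb P(\mathcal E),\qquad \pi=1-q.$$
Let $N$ be the largest number of site-disjoint open paths from $x$ to $y$. Let $T$ be the least number of closed sites on a path from $x$ to $y$.

**Theorem 4.1.** *On every such graph:*

1. $\mathbb E\,(13/12)^N\le q^{-1/4}$;
2. $\mathbb E\,2^T\le\pi^{-1}$, *provided $\pi>0$.*

Both proofs use the following exploration. Order the sites. While some unexamined site is adjacent to $x$ or to an examined open site, examine the first such site. Let $z_1,\dots,z_r$ be the examined sites, and let $\mathcal F_j$ record the first $j$ steps. The completed exploration decides whether $\mathcal E$ holds.

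*Proof of (1).* Replace each site by several copies with the same neighbours, so that the probability that some copy is open equals $p_z$. This preserves $q$ and can only increase $N$. We may therefore assume that every $p_z\le1/5$.

Let $h_j=\mathbb P(\mathcal E\mid\mathcal F_j)$ and $\xi_j=h_j/h_{j-1}-1$, with $\xi_j=0$ if $h_{j-1}=0$ or $j>r$. Given $\mathcal F_{j-1}$, the variable $\xi_j$ is a function of the state of $z_j$ with mean zero. Since $\mathcal E$ is decreasing, $-1\le\xi_j\le0$ when $z_j$ is open, and
$$0\le\xi_j\le \frac{p_{z_j}}{1-p_{z_j}}\le\frac14$$
when it is closed. On $\mathcal E$,
$$\prod_j(1+\xi_j)=1/q.\tag{4.1}$$
Write $\mathbb Q=\mathbb P(\,\cdot\mid\mathcal E)$.

*A coupling.* Draw a configuration $\omega'$ from $\mathbb Q$ and explore it. Whenever $z_j$ is found closed, reopen it with probability $\xi_j/(1+\xi_j)$, using an independent coin. The exploration continues to follow $\omega'$. Call the resulting configuration $\omega$.

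Given all earlier states and coins, $z_j$ is closed in $\omega'$ with probability $(1-p_{z_j})(1+\xi)$, where $\xi$ is the value of $\xi_j$ in that case. It is therefore closed in $\omega$ with probability $1-p_{z_j}$. Given the completed exploration, the unexamined sites retain their original independent laws. Hence $\omega$ has law $\mathbb P$.

*A cut.* Let $K$ be the set of open sites of $\omega'$ joined to $y$ by open paths. Let $I$ be the set of indices $j$ for which $z_j$ is adjacent to $K\cup\{y\}$. Since $\omega'\in\mathcal E$, no examined site belongs to $K$. In particular, $z_j$ is closed in $\omega'$ for $j\in I$.

An open path of $\omega$ from $x$ to $y$ begins with an examined site. Let $z_j$ be its last examined site. The sites after it are open in $\omega'$, so they belong to $K$. Thus $j\in I$, and $z_j$ was reopened. Consequently $N(\omega)$ is at most the number of reopened sites with index in $I$. Averaging over the coins gives
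$$\mathbb E\,(13/12)^N\le\mathbb E_{\mathbb Q}\prod_{j\in I}(1+\xi_j/12).\tag{4.2}$$

*Two martingales.* Put
$$\Phi=\prod_j\big(1+\tfrac23\xi_j\big),\qquad \Psi=\prod_{j\notin I}\big(1-\tfrac16\xi_j\big).$$
The first product is a positive martingale under $\mathbb P$, so $\mathbb E_{\mathbb Q}\Phi\le1/q$.

For the second, note that $K$ determines whether $\mathcal E$ holds. Condition on a value of $K$ for which it does. The sites that are neither in $K$ nor adjacent to $K\cup\{y\}$ then have their original independent laws. Whether $j\in I$ is now known before step $j$, and if $j\notin I$ then $z_j$ is one of these sites. Each factor of $\Psi$ therefore has conditional mean one, and $\mathbb E_{\mathbb Q}\Psi=1$.

For $-1\le\xi\le1/4$ we have
$$\big(1+\tfrac23\xi\big)^2\big(1-\tfrac16\xi\big)^2=1+\xi+\xi^2\Big(\frac1{36}-\frac\xi9+\frac{\xi^2}{81}\Big)\ge1+\xi .$$
For $0\le\xi\le1/4$ we also have $(1-\xi/6)^{-1}\ge(1+\xi/12)^2$. By (4.1), on $\mathcal E$,
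$$\Phi\Psi\ge q^{-1/2}\prod_{j\in I}(1+\xi_j/12)^2 .$$
By the Cauchy–Schwarz inequality, the right side of (4.2) is at most
$$q^{1/4}\,\mathbb E_{\mathbb Q}\sqrt{\Phi\Psi}\le q^{1/4}q^{-1/2}.\qquad\square$$

*Proof of (2).* We now allow $p_z=1$, and use induction on the number of sites with $p_z<1$. If there are none, then $T=0$.

Let $\pi_j$ be the connection probability in the model where $z_1,\dots,z_j$ are declared open and the other probabilities are unchanged. This sequence increases from $\pi_0=\pi$ to a final value $\pi_*$, which equals $1$ outside $\mathcal E$. Moreover, $\pi_j$ is known before $z_j$ is examined.

For $\pi\le u<1$, stop just before the first step with $\pi_j>u$. If there is such a step, the conditional probability of connection on stopping is at most $\pi_{j-1}\le u$. If there is none, there is no connection. Hence $\pi\le u\,\mathbb P(\pi_*>u)$, and
$$\mathbb E\,\pi_*^{-1}=1+\int_\pi^1\frac{\mathbb P(\pi_*\le u)}{u^2}\,du\le1+\int_\pi^1\frac{1-\pi/u}{u^2}\,du=\frac{\pi^{-1}+\pi}2 .$$

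Let $T'$ be the value of $T$ after all examined sites are declared open. Every examined site can be reached from $x$ using at most one closed site, namely itself. Considering the last examined site on an optimal path gives $T\le1+T'$.

On $\mathcal E$ at least one closed site was examined, so the induction hypothesis gives $\mathbb E(2^{T'}\mid\mathcal F_r)\le\pi_*^{-1}$. Therefore
$$\mathbb E\,2^T\le\pi+2\,\mathbb E\big(\pi_*^{-1}\mathbf 1_{\mathcal E}\big)=2\,\mathbb E\,\pi_*^{-1}-\pi\le\pi^{-1}.\qquad\square$$

**Remark 4.2.** By Jensen's inequality, (1) gives $q\le(3/4)^{\mathbb EN}$. The van den Berg–Kesten bound $\mathbb P(N\ge k)\le(1-q)^k$ gives only $q\le1/(1+\mathbb EN)$. Part (2) is sharp in the limit of a long path of nearly sure sites, where $T$ is Poisson.

## 5. Margins and the replication of pairs

Fix a bin $U$. Let $\Pi$ be a sample from $P$ whose size is Poisson with mean $n-1$. For $x,y\in U$ put
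$$\pi=\pi(x,y)=\mathbb P(x\sim_\Pi y),\qquad q=q(x,y)=1-\pi(x,y).$$

**Lemma 5.1.** *For non-adjacent $x,y\in U$,*
$$q\,\mathbb E\,\theta^{-N_\Pi(x,y)}\le1,\qquad \pi\,\mathbb E\,\theta^{-T_\Pi(x,y)}\le1.\tag{5.1}$$
*If $S$ is a sample from $P$ of size $n-2$, $n-1$ or $n$, and $g\ge0$ is increasing or decreasing under the addition of points, then*
$$\mathbb E\,g(S)\le4\,\mathbb E\,g(\Pi).\tag{5.2}$$

*Proof.* Take independent copies $\Pi=\Pi_1,\Pi_2,\dots$, and let $G_k$ be the unordered union of the first $k$. Given $G_k$, the sample $\Pi$ retains each point independently with probability $1/k$. This is site percolation on the adjacency graph of $G_k\cap U$ together with $x,y$. By the triangle inequality, a path with $j$ closed sites shows that $T_\Pi\le j$.

Write $q_k=\mathbb P(x\not\sim_\Pi y\mid G_k)$. For $k\ge2$, Theorem 4.1 gives
$$\mathbb E\big(q_k\theta^{-N_\Pi}\big)\le1,\qquad \mathbb E\big((1-q_k)\theta^{-T_\Pi}\big)\le1.$$
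By symmetry, $q_k$ is the conditional expectation of the average of the $k$ independent indicators $\mathbf 1\{x\not\sim_{\Pi_j}y\}$. Thus $q_k\to q$ in $L^2$, and Fatou's lemma along a subsequence proves (5.1).

A Poisson variable with integer mean $\lambda$ has median $\lambda$ [9]. For $\lambda\ge3$ it takes this value with probability less than $1/4$, by Stirling's formula. So each of the events $|\Pi|\ge n$ and $|\Pi|\le n-2$ has probability at least $1/4$. This proves (5.2). $\square$

Now fix two points $a,b$ of the sample $X$ by their indices, and condition on their positions in $U$. Define
$$e(a,b)=\begin{cases}q(a,b)&\text{if }a\sim_Xb,\\ \pi(a,b)&\text{otherwise.}\end{cases}$$
Always $e(a,b)\ge\pi q$. For adjacent points $e=0$, and we read $e\theta^{-M}$ and $e^2\theta^{-M}$ as zero.

**Theorem 5.2.** *With $e=e(a,b)$ and $M=M(a,b)$,*
$$\mathbb E\big(e\,\theta^{-M}\big)\le6,\qquad \mathbb E\big(e^2\theta^{-M}\big)\le16\,\pi q.\tag{5.3}$$
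*In particular, with probability at least $1-\alpha$ over $X$, an independent sample $X'$ of size $n$ satisfies*
$$\mathbb P\big(\text{exactly one of }a\sim_Xb,\ a\sim_{X'}b\text{ holds}\ \big|\ X\big)\le\frac{24}{\alpha}\,\theta^{M(a,b)}.$$

*Proof.* Assume $a,b$ are not adjacent. Removing the contribution of $N_\Pi=0$ from (5.1) gives
$$q\,\mathbb E\big(\theta^{-N_\Pi}\mathbf 1\{N_\Pi\ge1\}\big)\le1-q^2\le2\pi.$$
Likewise,
$$\pi\,\mathbb E\big(\theta^{-T_\Pi}\mathbf 1\{T_\Pi\ge1\}\big)\le1-\pi^2\le2q.$$
Both integrands are monotone. By (5.2), the two expectations in (5.3) are at most $4(2-q^2-\pi^2)\le6$ and $4(2\pi q+2\pi q)$, respectively.

Again by (5.2), the conditional probability in the statement is at most $4e$. Markov's inequality completes the proof. $\square$

## 6. Mapper instability as a function of the margins

Theorem 5.2 concerns pairs, whereas $D_M$ requires a matching of clusters, which may be numerous and of very different sizes. We pass between the two through a population quantity.

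For $x\in U_i$, with $\pi$ and $q$ computed in $U_i$, set
$$\rho_i(x)=(n-1)\int_{U_i}\pi(x,y)q(x,y)\,dP(y),\qquad v_i(x)=(n-1)\,P\{y\in U_i:\pi(x,y)>\tfrac12\}.$$
These measure the numbers of uncertain and of likely partners of $x$. Put
$$\iota_i(x)=\min\Big\{1,\frac{1+\rho_i(x)}{v_i(x)}\Big\},\qquad J=\sum_{i=1}^t\int_{U_i}\iota_i\,dP,$$
with $\iota_i=1$ where $v_i=0$. Then $0<J\le m$. We first bound $J$ by the fragility, and then bound the instability by $J$.

**Proposition 6.1.** *With probability at least $1-\alpha$, we have $J\le Cm\operatorname{Frag}_\alpha(X)$.*

*Proof.* Put $\delta=\alpha/20$, so that $\log(1/\delta)\le3L$. Fix a bin, drop its index, and condition on the position of a sample point $a$ in it. With sums over the other sample points $b$ in the bin, let
$$R=\sum_b\pi q,\qquad V=\sum_b\mathbf 1\{\pi>\tfrac12\},\qquad W=\sum_be,\qquad Z=\sum_be^2\theta^{-M}.$$
The first two are sums of independent variables, with means $\rho$ and $v$. By (5.3), $\mathbb EZ\le16\rho$. By (2.1) and Markov's inequality, with probability at least $1-3\delta$,
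$$\rho\le2R+6L,\qquad V\le2v+3L,\qquad Z\le16\rho/\delta.\tag{6.1}$$

Suppose that (6.1) holds. Since $R\le W$, the Cauchy–Schwarz inequality gives
$$W^2\le Z\,\alpha F\le320\,\rho F\le640\,F(W+3L).$$
Hence $W\le\max\{3L,1280F\}$, and $1+\rho\le C(L+F)$.

Every other point of $C(a)$ has either $\pi>1/2$ or $e=q\ge1/2$. Therefore
$$|C(a)|\le1+V+2W\le2v+C(L+F).$$
These two estimates give
$$\iota(a)\le C\min\Big\{1,\frac{L+F}{v}\Big\}\le C\min\Big\{1,\frac{L+F}{|C(a)|}\Big\}.\tag{6.2}$$

Now sum $\iota_i(a)$ over all pairs $(i,a)$ with $a\in X\cap U_i$. Grouped by $a$, this is a sum of $n$ independent variables in $[0,m]$, with mean $nJ$. By (2.1), it is at least $nJ/2-3mL$ with probability at least $1-\delta$.

The pairs for which (6.1) fails contribute at most $3\delta nJ$ in expectation. They therefore contribute at most $nJ/4$ with probability at least $1-12\delta$. On both events, (6.2) gives
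$$nJ/4\le3mL+Cn\operatorname{Frag}_\alpha(X).$$

Each cluster $B$ contributes at least $\min\{|B|,L\}$ to $n\operatorname{Frag}_\alpha(X)$, so this quantity is at least $\min\{n,L\}$. If $L\le n$, the term $3mL$ can be absorbed. If $L>n$, the fragility is at least $1$ and the claim follows from $J\le m$. $\square$

The next step is deterministic. Fix a bin and restrict two samples $X,X'$ to it. A *cluster* now means a cluster of either sample, and $C(a)$ is the cluster of $a$ in its own sample. For a cluster $B$, let $\partial B$ be the set of points of the other sample adjacent to some point of $B$.

Let $\mathcal D(a)$ be the set of points $b\ne a$, from either sample, for which exactly one of $a\sim_Xb$ and $a\sim_{X'}b$ holds. Put
$$d(a)=\min\Big\{1,\frac{1+|\mathcal D(a)|}{|C(a)|}\Big\},\qquad \Delta=\sum_ad(a).$$
Let $H$ count the points adjacent to no point of the other sample.

**Lemma 6.2.** *There is a family $\mathcal B$ of clusters, of total size at most $12\Delta$, and a permutation of the labels under which the two labellings of the bin disagree on at most*
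$$16\Delta+H+\sum_{B\in\mathcal B}|\partial B|$$
*sample points.*

*Proof.* Call $B$ *good* if $\sum_{a\in B}d(a)\le|B|/4$. The other clusters have total size at most $4\Delta$. For clusters of opposite samples, write $B\to B'$ if more than half of $B$ lies in $\partial B'$.

For each $B'$, at most one good $B$ has $B\to B'$. Indeed, suppose that $B_1\to B'$ and $B_2\to B'$, with $B_1\ne B_2$ and $|B_1|\le|B_2|$. For every $a\in B_1\cap\partial B'$, the set $\mathcal D(a)$ contains $B_2\cap\partial B'$, so $d(a)>1/2$. Then $B_1$ is not good.

It follows that the pairs of good clusters with $B\to B'$ and $B'\to B$ form a partial matching. Extend it to a permutation of the labels.

Call a pair $(b,B)$ *stray* if $B$ is good, $b\in\partial B$ and $B\not\to C(b)$. For such a pair, at least half of the points $a\in B$ lie outside $\partial C(b)$, and each of them has $b\in\mathcal D(a)$. At most a quarter of $B$ has $d(a)=1$. Thus $b\in\mathcal D(a)$ for at least $|B|/4$ points $a\in B$ with $d(a)<1$. These points satisfy $|\mathcal D(a)|\le|B|\,d(a)$. By double counting, $B$ occurs in at most $4\sum_{a\in B}d(a)$ stray pairs. There are therefore at most $4\Delta$ stray pairs in all.

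Call $B'$ *spoiled* if $B'\to B$ and $B\not\to B'$ for some good $B$. More than half of the points of $B'$ then form stray pairs with $B$. Hence the spoiled clusters have total size at most $8\Delta$. Let $\mathcal B$ consist of the clusters that are spoiled or not good.

Discard the points in $B\cup\partial B$ for $B\in\mathcal B$, the points occurring in stray pairs, and the points counted by $H$. Consider a remaining point $a$, and let $B'$ be the cluster of its nearest point in the other sample. Then $a\in\partial B'$, so neither $B'$ nor $C(a)$ belongs to $\mathcal B$. Since $(a,B')$ is not stray, $B'\to C(a)$. Since $B'$ is not spoiled, $C(a)\to B'$. The two labels of $a$ are therefore matched. $\square$

**Proposition 6.3.** $\operatorname{InStab}_n(P)\le CJ\log(em/J)$.

*Proof.* Fix a bin and condition on the position of a sample point $a$ in it. By symmetry we may take $a\in X$. We estimate the three terms of Lemma 6.2.

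*The term $\Delta$.* Given a further point $b$, each of $a\sim_Xb$ and $a\sim_{X'}b$ is decided by a sample of size $n-2$, $n-1$ or $n$. By (5.2), each holds with probability at most $4\pi$ and fails with probability at most $4q$. They therefore differ with probability at most $8\min\{\pi,q\}\le16\pi q$. Summing over the $2n-1$ choices of $b$ gives $\mathbb E|\mathcal D(a)|\le48\rho$.

Let $V$ be as in Proposition 6.1. By Chebyshev's inequality, $\mathbb P(V<v/2)\le4/v$. By (5.2), the expected number of points counted by $V$ that lie outside $C(a)$ is at most $8\rho$. Hence
$$\mathbb P\big(|C(a)|<v/4\big)\le(4+32\rho)/v.$$
It follows that
$$\mathbb E\,d(a)\le\min\Big\{1,\ \frac{4+32\rho}{v}+\frac{4(1+48\rho)}v\Big\}\le C\iota(a).\tag{6.3}$$
When $v=0$ the conclusion is immediate.

*The term $H$.* The probability that $a$ has no neighbour among the $n$ points of $X'$ is at most the probability that it has none among the other $n-1$ points of $X$. In the latter case $d(a)=1$. Thus $\mathbb EH\le\mathbb E\Delta$.

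*The boundary term.* Put $\Xi(a)=|\partial C(a)|/|C(a)|$. We may first generate the other $2n-1$ points, and then choose uniformly which $n-1$ of them belong to $X$. Explore $C(a)$ by asking, for one neighbouring point in the bin at a time, whether it belongs to $X$. The answers are draws without replacement from a population with proportion of successes at least $1/3$.

Let $u\ge6$ be an integer. If $|C(a)|=k$ and $\Xi(a)\ge u$, the first $uk$ draws contain fewer than $k$ successes. By Hoeffding's inequality [11], the average of $\ell$ draws without replacement falls at least $s$ below its mean with probability at most $e^{-2\ell s^2}$. Taking $s=1/6$,
$$\mathbb P(\Xi(a)\ge u)\le\sum_{k\ge1}e^{-uk/18}\le4e^{-u/18}.$$
So $\mathbb E(\Xi(a)-u)_+\le Ce^{-u/18}$. Moreover,
$$\sum_{B\in\mathcal B}|\partial B|=\sum_{B\in\mathcal B}\sum_{a\in B}\Xi(a)\le12u\Delta+\sum_a(\Xi(a)-u)_+.$$

A point counted by $D_M$ is mismatched in at least one bin. Summing over the bins, and using (6.3) and $\sum_iP(U_i)\le m$, we obtain
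$$\operatorname{InStab}_n(P)\le CuJ+Cme^{-u/18}.$$
Take $u=6+\lceil18\log(m/J)\rceil$. $\square$

Let $\psi(s)=s\log(e/s)$ for $0<s\le1$, and $\psi(s)=1$ for $s>1$.

**Theorem 6.4.** *There is an absolute constant $C$ with the following property. Take any separable metric space, any Borel probability measure $P$, any finite Borel cover of multiplicity at most $m$, any $\varepsilon>0$, any $n\ge4$ and any $0<\alpha<1$. Then, with probability at least $1-\alpha$ over a single sample $X$ of size $n$,*
$$\operatorname{InStab}_n(P)\le C\,m\,\psi\big(\operatorname{Frag}_\alpha(X)\big).$$

*Proof.* Proposition 6.3 says that $\operatorname{InStab}_n(P)\le Cm\,\psi(J/m)$. The function $\psi$ is nondecreasing, and $\psi(cs)\le c\,\psi(s)$ for $c\ge1$. Now apply Proposition 6.1. $\square$

A union bound gives the following.

**Corollary 6.5** (Parameter selection). *Fix $G$ choices of Mapper parameters in advance. With probability at least $1-\alpha$, the bound of Theorem 6.4, with $\operatorname{Frag}_{\alpha/G}$ in place of $\operatorname{Frag}_\alpha$, holds for all of them. In particular it holds for a choice made after inspecting the data.*

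The extra factor $G$ in $F_i(a)$ is offset by an increase of $13\log G$ in the margins.

For $0<\tau<1$ and $k\ge1$, define
$$\sigma_\tau=\frac1n\#\{(i,a):|C_i(a)|<\tau n\},\qquad \varphi_k=\frac1{n^2}\#\{(i,a,b):M_i(a,b)<k\}.$$

**Corollary 6.6** (Reasons for instability). *Given $\eta>0$, $\alpha$, $\tau$ and $m$, there are $c>0$, $k$ and $n_0$, depending on nothing else, with the following property. If $n\ge n_0$ and $\operatorname{InStab}_n(P)\ge\eta$, then with probability at least $1-\alpha$ either $\sigma_\tau\ge c$ or $\varphi_k\ge c$.*

*Proof.* Directly from Definition 3.2,
$$\operatorname{Frag}_\alpha(X)\le\sigma_\tau+\frac1\tau\Big(\frac{mL}n+\frac{\varphi_k+m\theta^k}\alpha\Big).$$
By Theorem 6.4, with probability at least $1-\alpha$ the left side is at least a positive number depending only on $\eta$ and $m$. Choose $k$ and $n_0$ so that the terms involving $\theta^k$ and $L/n$ total at most half of that number. $\square$

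For convex bins in a normed space, substantial instability therefore has only two possible causes:

- (a) many points lie in small clusters;
- (b) many pairs can each be separated or joined by changing a bounded number of points.

This proves a form of the observation in [2] that instability accompanies structural change. The number of points involved depends neither on the sample size nor on the dimension.

## 7. On the sharpness of the confidence bound

We first show that the bound is small for well-behaved distributions, although the user does not need to know that the distribution is well behaved.

**Definition 7.1.** Suppose that, up to a null set, each bin is partitioned into Borel *cells* of mass at least $\beta>0$ and diameter at most $\varepsilon$. Link two cells of a bin if their union has diameter at most $\varepsilon$. A *piece* is the union of a connected component of linked cells. We call $P$ *$\beta$-tiled* if distinct pieces in each bin are at distance greater than $\varepsilon$.

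**Proposition 7.2.** *Let $P$ be $\beta$-tiled, with $s$ pieces in all. Suppose that distinct pieces in each bin are at distance greater than $k\varepsilon$, for an integer $1\le k\le n\beta/4$. With probability at least $1-(m/\beta)e^{-n\beta/4}$,*
$$\operatorname{Frag}_\alpha(X)\le s\Big(\frac Ln+\frac{\theta^k}\alpha\Big).$$

*Proof.* There are at most $m/\beta$ cells. By (2.1), with the stated probability each contains at least $k$ sample points. The clusters then correspond to the pieces.

Two non-adjacent points of a piece are joined by a sequence of distinct linked cells. Choosing $k$ points in each intermediate cell gives $k$ disjoint paths. A chain between different pieces has a step longer than $k\varepsilon$. All margins are therefore at least $k$, and each cluster contributes at most $L/n+\theta^k/\alpha$. $\square$

**Example 7.3.** Suppose that the support of $P$ in each bin has finitely many components, all compact. Suppose also that small balls of radius $r$ centred on it have mass at least $cr^d$ within the bin. For small $\varepsilon$, the Voronoi cells of a maximal $\varepsilon/8$-separated subset give a tiling with $\beta$ of order $\varepsilon^d$, whose pieces are the components.

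Let $(\log n/n)^{1/d}\ll\varepsilon\ll1/\log n$ and take $k=\lceil13\log(n/\alpha)\rceil$. With probability tending to one, the fragility is $O(1/n)$, and Theorem 6.4 certifies an instability of $O((\log n)/n)$.

We now compare this with arbitrary procedures, using a contamination argument in the spirit of [1, 12]. For fixed Mapper parameters, a *certificate* is any statistic $\hat I_n$ such that, for every $P$, we have $\hat I_n\ge\operatorname{InStab}_n(P)$ with probability at least $3/4$.

**Proposition 7.4.** *Let $P$ be a $\beta$-tiled distribution on $\mathbb R^d$. For all large $n$, every certificate satisfies each of the following with probability at least $1/2$ under $P$.*

1. *If a convex bin has two pieces of mass at least $\tau$, containing points at distance at most $(k-1)\varepsilon$, then $\hat I_n\ge\frac\tau2(8k)^{-k}$.*
2. *If a bin of positive mass contains a point at distance greater than $\varepsilon$ from all its cells, then $\hat I_n\ge1/(13n)$.*

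*Proof.* Put $P_n=(1-\frac1{4n})P+\frac1{4n}\nu$, for a probability measure $\nu$ chosen below. A sample from $P_n$ contains no draw from $\nu$ with probability at least $3/4$. The laws of the samples from $P$ and $P_n$ thus differ by at most $1/4$ in total variation. Hence $\hat I_n\ge\operatorname{InStab}_n(P_n)$ with probability at least $1/2$ under $P$. It remains to bound this instability. With probability tending to one, two samples from $P_n$ both meet every cell.

For (1), let $\nu$ be uniform on $k$ equally spaced points of the segment joining the two given points, endpoints included. The probability that $X'$ draws all of them from $\nu$ tends to
$$(1-e^{-1/(4k)})^k\ge(8k)^{-k}.$$
If also $X$ has no draw from $\nu$, then $X'$ merges the two pieces and $X$ does not. In that case $D_M\ge\tau-o(1)$, outside an event of vanishing probability. Thus
$$\liminf_n\operatorname{InStab}_n(P_n)\ge\tfrac34\tau(8k)^{-k}.$$

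For (2), let $\nu$ be the unit mass at the given point. If $X'$ contains it and $X$ does not, it forms its own cluster in $X'$, but $f^X$ gives it the label of a piece. Then $D_M\ge1/(2n)$. This happens with probability at least $\frac34(1-e^{-1/4})-o(1)$, which exceeds $2/13$ for large $n$. $\square$

So every certificate must take the width of gaps into account, and the rate in Example 7.3 is optimal up to the logarithm.

The exponential dependence on path numbers is also necessary. On the line with one bin, place mass $4k/n$ at $\varepsilon$ and split the rest equally between $0$ and $2\varepsilon$. By (2.1), all margins are at least $k$ with probability at least $1-e^{-k}$. When exactly one of two samples contains the middle point, their distance tends to $1/2$. The instability therefore tends to $e^{-4k}(1-e^{-4k})$ as $n\to\infty$.

**Remark 7.5.** The procedure of [2] removes one of a fixed number of folds at a time and compares the resulting Mapper functions on their common points. For a $\beta$-tiled $P$ it returns zero with probability tending to one, because every subsample meets every cell. Under the distribution $P_n$ from Proposition 7.4(1), it therefore returns zero with probability at least $3/4-o(1)$, while the instability stays bounded away from zero. No multiple of this estimate is a certificate.

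## 8. Conclusions

For $\varepsilon$-neighbourhood clustering, the instability of Mapper can be bounded from the one sample on which Mapper was run, with no assumption on its distribution. The evidence required consists of many disjoint paths within clusters and wide gaps between them. The same bound justifies selecting parameters by searching a fixed grid for low fragility.

The result has limitations. The constant in Theorem 6.4 can be read from the proof but is very large, so the pairwise bound of Theorem 5.2 is closer to numerical use. Covers fitted freely to the same data are not treated. Nor is DBSCAN with a nontrivial density threshold, where a connection depends on points outside the connecting path and the cut argument of §4 does not directly apply.
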